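# SHARP REGULARITY IN THE FUNCTIONAL VARIABLE FOR THE BACKWARD FRACTIONAL FEYNMAN-KAC EQUATION WITH APPLICATION TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward fractional Feynman-Kac equation of order $\alpha\in(0,1)$ governs the distribution of the time integral $A$ of an observable $U$ along subdiffusive paths. It is usually analyzed after a transform in $A$, with the transform parameter fixed. We study it in the variable $A$ itself, on a bounded convex domain. If $U$ is $C^1$ and has no critical points, the solution gains exactly $\min\{2,1+2\alpha\}/(2+\alpha)$ derivatives in $A$ over an $L^2$ source, with a logarithmic loss at $\alpha=1/2$. In dimensions $d\le3$, for smooth $U$ of finite type without critical points on the boundary, we determine the norm of the solution operator at every frequency up to constants. If $U$ is smooth near the starting point $x$ and $\nabla U(x)\neq0$, the functional has a Lipschitz density, which is smooth except for a corner of explicit size at $A=tU(x)$. Finally, for $C^1$ observables without critical points and $L^2$ data, backward Euler convolution quadrature with averaging along characteristics approximates a box-constrained control problem in the variables $(x,A,t)$ with the sharp order $\min\{1,\alpha+1/2\}$, again with a logarithmic loss at $\alpha=1/2$.

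**Keywords.** backward fractional Feynman-Kac equation, subelliptic estimate, probability density function, optimal control problem, convolution quadrature

**AMS subject classifications.** 35R11, 35H20, 60K50, 49M25, 65M15

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain, $\alpha\in(0,1)$, and $U$ a bounded real Borel function on $\Omega$. With $X=\partial_t+U(x)\partial_A$, we study the equation
$$XG-X^{1-\alpha}\Delta G=F\ \text{ in }\Omega\times\mathbb R\times(0,T],\qquad G=0\ \text{ for }x\in\partial\Omega\text{ and for }t=0,\tag{1.1}$$
and the optimal control problem
$$\min_{q_-\le q\le q_+}\ \frac12\|G-G_d\|^2+\frac\gamma2\|q\|^2\quad\text{subject to (1.1) with }F=f+q.\tag{1.2}$$
Here $\Delta$ acts in $x$, and $X^{1-\alpha}$ is the Riemann-Liouville derivative along the characteristics $A-tU(x)=\mathrm{const}$. The data $f,G_d$ and the control belong to the real space $\mathcal H=L^2(\Omega\times\mathbb R\times(0,T))$, and $\gamma>0$, $q_-\le0\le q_+$. The transform $u=\int Ge^{-i\omega A}dA$ turns the left side of (1.1) into the familiar expression
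$$\partial_tu-D_t^{1-\alpha,x}\Delta u+\rho Uu,\qquad D_t^{1-\alpha,x}=e^{-t\rho U}D_t^{1-\alpha}e^{t\rho U},\qquad\rho=i\omega.\tag{1.3}$$

The substantial derivative in (1.3) goes back to [14]. Carmi, Turgeman and Barkai [9] derived the equation in order to find the probability density of $A$. They obtained densities and moments for particular functionals; see also [7, 21]. Numerical methods were developed in [11, 12, 24]. Hao and Tian [17, 18] introduced optimal control problems for the backward and forward equations. For the backward equation they proved the temporal error bound $O(\tau|\ln\tau|)$.

The analysis in [17] keeps $\rho$ fixed. Its contour and its step size restriction depend on $|\rho|\|U\|_\infty$, as in [12, 24]. The regularity of $G$, however, is decided by the limit $|\omega|\to\infty$, and the constraints in (1.2) couple all frequencies. In [17] the noncommutativity of $D_t^{1-\alpha,x}$ and $\Delta$ is the main difficulty. We show that it is also the source of regularity, through the bracket $[\partial_{x_j},X]=(\partial_{x_j}U)\partial_A$.

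We say that $U$ is *of type $m$* on a compact set if it is $C^m$ near that set and $\sum_{k=1}^m|\nabla^kU|>0$ on it. Type 1 means that there are no critical points. Our results are as follows.

**(i) Smoothing.** If $U$ is of type $m$ on $\bar\Omega$, then $G$ gains
$$s_m=\frac{2}{2+m\alpha}\min\Big\{1,\ \alpha+\frac1{2m}\Big\}\tag{1.4}$$
derivatives in $A$ over $F$, with a logarithmic loss at $\alpha=1-\frac1{2m}$. This is optimal for every $U$ of type 1, and in each class $m$ (Theorem 2.5). For $d\le3$ and $U\in C^{m+1}$ without critical points on $\partial\Omega$, we give a two-sided formula for each individual $U$ (Theorem 2.6).

**(ii) The density.** If $U$ is of finite type at the starting point $x$, the functional has a density that is $C^\infty$ away from $A=tU(x)$. If $U$ is smooth near $x$ and $\nabla U(x)\ne0$, the density has a corner there, and we compute the jump of its derivative (Theorems 3.2 and 3.4).

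**(iii) Control.** For $U$ of type 1, the scheme of [17], with data averaged along characteristics, converges uniformly in $\omega$. The order is $\tau$ for $\alpha>\frac12$, $\tau|\ln\tau|^{1/2}$ for $\alpha=\frac12$, and $\tau^{\alpha+1/2}$ for $\alpha<\frac12$. These orders are sharp and carry over to (1.2) (Theorems 5.3 and 5.5).

The exponent $s_1$ is not monotone in $\alpha$. It starts from $1/2$, the exponent of the velocity averaging lemma [15]. It rises to $4/5$ at $\alpha=1/2$, and then falls to $2/3$, the exponent of the Kolmogorov equation [5, 20]. For $1/4<\alpha<1$, subdiffusion therefore gains more derivatives than Brownian motion.

The closest regularity results that we know concern $\alpha=1$ [2, 5, 10, 20] or a fractional Laplacian in the velocity variable [3, 22]. In those works the transport operator is local, and the singular factor $X^{\alpha-1}$ that causes the transition is absent. We borrow several ideas: thickened level sets from [10], the local length scale of Fefferman and Phong [13] and Shen [23], Agmon's weights [1], and the variational discretization argument of Hinze [19].

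Section 2 proves (i) and Section 3 proves (ii). Section 4 introduces the scheme, which is analyzed in Section 5. Section 6 works out examples, and Section 7 concludes.

## 2. The continuous problem.

Throughout, $\|\cdot\|$ is an $L^2$ norm or the corresponding operator norm. The constants $c,C>0$ never depend on $\omega$, $\xi$ or $\tau$, and $\asymp$ denotes two-sided bounds with such constants.

### 2.1. Solution representations.

Call $b\in L^\infty(\Omega)$ a *symbol* if $\operatorname{Re}b>0$ and $|b|\ge c$. For a symbol $b$ and $v\in H_0^1(\Omega)$,
$$\mathcal E_b(v):=\int_\Omega|\nabla v|^2+|b|^\alpha|v|^2\le C\operatorname{Re}\langle(b^\alpha-\Delta)v,v\rangle,\tag{2.1}$$
because $\operatorname{Re}b^\alpha\ge\cos(\alpha\pi/2)|b|^\alpha$. Hence $R_b=(b^\alpha-\Delta)^{-1}$ exists. Put
$$\beta=\xi+i\omega U,\qquad\operatorname{Re}\xi=1.$$
As in [17], the solution operator $S_\omega$ of (1.3) on $L^2(\Omega\times(0,T))$ is the causal operator with Laplace multiplier $R_\beta\beta^{\alpha-1}$. Plancherel's theorem gives
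$$\|S_\omega\|\le e^T\sup_\xi\|R_\beta\beta^{\alpha-1}\|.\tag{2.2}$$
The solution operator $\mathcal S$ of (1.1) acts as $S_\omega$ at frequency $\omega$.

Let $\check S_\omega$ have the transposed multiplier $\beta^{\alpha-1}R_\beta$. Then $S_\omega^*=J\check S_\omega J$, where $Jg(t)=\overline{g(T-t)}$.

Set $\Lambda_m=(1+|\omega|)^{2/(2+m\alpha)}$ and, for $L\ge1$,
$$\kappa_m(L)=\begin{cases}L^{-1},&\alpha>1-\frac1{2m},\\ L^{-1}(1+\ln L)^{1/2},&\alpha=1-\frac1{2m},\\ L^{-\alpha-1/(2m)},&\alpha<1-\frac1{2m}.\end{cases}$$
The function $\kappa_m$ is decreasing, $L\kappa_m(L)\ge1$ is nondecreasing, and direct integration shows that
$$L^{2\alpha}\kappa_m(L)^2\asymp\int_0^1(1+Ly^m)^{2\alpha-2}dy\asymp L^{2\alpha-2}+\int_1^L\lambda^{2\alpha-3}\Big(\frac\lambda L\Big)^{1/m}d\lambda.\tag{2.3}$$

### 2.2. Resolvent estimates.

The geometry of $U$ enters through the following property of a symbol $b$:
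$$\int_{\{|b|\le\lambda\}}|v|^2\le C\Big(\frac\lambda L\Big)^{1/m}\big(\|v\|^2+L^{-\alpha}\|\nabla v\|^2\big)\qquad\forall\lambda>0,\ v\in H_0^1(\Omega).\tag{2.4}$$

**LEMMA 2.1.** *If $U$ is of type $m$ on $\bar\Omega$, then $b=\beta$ satisfies (2.4) with $L=\Lambda_m$.*

*Proof.* The claim is trivial if $\lambda\ge L$. It is also trivial if $|\omega|\le1$, since $|\beta|\ge1$. Otherwise, cover $\bar\Omega$ by finitely many balls $B$, on each of which $|\partial_e^kU|\ge c$ for some unit vector $e$ and some $1\le k\le m$. Extend $v$ by zero and cut each line parallel to $e$ into intervals $I$ of length $h=L^{-\alpha/2}$.

We use the sublevel estimate [8]: if $|\phi^{(k)}|\ge1$ on an interval, then $|\{|\phi|\le\epsilon\}|\le C_k\epsilon^{1/k}$. It shows that $\{|\beta|\le\lambda\}\cap I\cap B\cap\Omega$ has length at most
$$C(\lambda/|\omega|)^{1/m}\le Ch(\lambda/L)^{1/m}.$$
Moreover $\sup_I|v|^2\le Ch^{-1}\int_I(|v|^2+h^2|\partial_ev|^2)$. Multiply the two bounds, sum over $I$, integrate over the lines and sum over $B$. ∎

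**LEMMA 2.2.** *If a symbol $b$ satisfies (2.4) with $L\ge1$, then*
$$L^\alpha\|v\|^2\le C\mathcal E_b(v),\qquad\|b^{\alpha-1}v\|^2\le CL^\alpha\kappa_m(L)^2\mathcal E_b(v),\qquad\|R_bb^{\alpha-1}\|\le C\kappa_m(L).$$

*Proof.* Taking $\lambda=\epsilon L$ in (2.4), with $\epsilon$ small and fixed, gives
$$\|v\|^2\le\tfrac12\big(\|v\|^2+L^{-\alpha}\|\nabla v\|^2\big)+(\epsilon L)^{-\alpha}\mathcal E_b(v),$$
which is the first bound. The second follows from the first, (2.3), (2.4) and
$$|b|^{2\alpha-2}\le L^{2\alpha-2}+C\int_c^L\lambda^{2\alpha-3}\mathbf 1_{\{|b|\le\lambda\}}d\lambda .$$
For $v=R_bb^{\alpha-1}g$, (2.1) gives $\mathcal E_b(v)\le C\|g\|\|b^{\alpha-1}v\|$. Hence $\mathcal E_b(v)^{1/2}\le CL^{\alpha/2}\kappa_m(L)\|g\|$, and the first bound yields the third. ∎

We also need weighted estimates. Write $\|g\|_*=\sup\{\int|g||w|:\ w\in H_0^1(\Omega),\ \mathcal E_b(w)\le1\}$.

**LEMMA 2.3.** *Let $b$ be a symbol, and let $\ell:\bar\Omega\to(0,1]$ be continuous. Assume that*

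*(a) $\|\ell^{-1}w\|^2\le C\mathcal E_b(w)$ for all $w\in H^1_0(\Omega)$;*

*(b) for each $K\ge1$, $\ell(x)\ge c_K\ell(y)$ whenever $|x-y|\le K\ell(y)$.*

*Then $\|g\|_*\le C\|\ell g\|$, and for each $a\in\mathbb R$ the function $v=R_b(g_0+\nabla\cdot g_1)$ satisfies*
$$\|\ell^{-a-1}v\|+\|\ell^{-a}\nabla v\|\le C\big(\|\ell^{-a}g_0\|_*+\|\ell^{-a}g_1\|\big).$$

*Proof.* The first claim follows from (a). Let $\tilde\ell(x)=\sup_y(\ell(y)-\epsilon|x-y|)$. Then $|\nabla\tilde\ell|\le\epsilon$. Only points with $|x-y|\le\ell(y)/\epsilon$ matter in the supremum, so (b) gives $\ell\le\tilde\ell\le C_\epsilon\ell$.

Put $\psi=\tilde\ell^{-a}$ and $w=\psi v$, so that $|\nabla\psi|\le|a|\epsilon\psi/\ell$. Testing the equation with $\psi^2\bar v$ gives
$$\|\nabla w\|^2+\int\operatorname{Re}b^\alpha|w|^2=\|v\nabla\psi\|^2+\operatorname{Re}\int\big(\psi g_0\bar w-g_1\cdot\nabla(\psi\bar w)\big).\tag{2.5}$$
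By (a), $\|v\nabla\psi\|^2\le Ca^2\epsilon^2\mathcal E_b(w)$, and this term is absorbed when $\epsilon$ is small. The last term is at most $C(\|\psi g_0\|_*+\|\psi g_1\|)\mathcal E_b(w)^{1/2}$. Using (a) once more finishes the proof. ∎

### 2.3. Sharp regularity.

For $z\in\mathbb R$ let $w_z=1+|\omega||U-z|$. Let $B$ be a ball of radius $r$, and $2B$ its concentric double. Call $(B,z)$ *admissible* if $2B\subset\Omega$ and $r^2w_z^\alpha\le1$ on $2B$. Define
$$\mathcal N(\omega)=\sup_{(B,z)\text{ admissible}}\ r^2\Big(\frac1{|B|}\int_Bw_z^{2\alpha-2}\Big)^{1/2}.$$

**LEMMA 2.4.** *For each admissible pair there is a function $g=e^{-i\omega zt}\phi(x,t)$, supported in $x\in2B$, such that*
$$\sup_x\|\phi(x,\cdot)\|_{H^1(0,T)}\le Cr^{-2},\qquad\|\check S_\omega g\|^2\ge c\int_Bw_z^{2\alpha-2}.$$
*In particular, $\|S_\omega\|\ge c\,\mathcal N(\omega)$ for every bounded $U$.*

*Proof.* Fix $0\le\theta\in C_c^\infty(0,T)$ with $\theta(T/2)>0$. Take $\chi\in C_c^\infty(2B)$ with $0\le\chi\le1$, $\chi=1$ on $B$ and $|\Delta\chi|\le Cr^{-2}$. Put $\nu=\omega(U-z)$, and let $\theta_a$ have Laplace transform $(\xi+i\nu)^a\hat\theta(\xi)$. For $0\le a\le1$, Plancherel's theorem gives $\|\theta_a\|_{H^1(0,T)}\le Cw_z^a$.

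The function $\phi=\chi\theta_\alpha-\theta\Delta\chi$ therefore satisfies the first bound. Taking Laplace transforms shows that $\check S_\omega g=e^{-i\omega zt}\chi\theta_{\alpha-1}$. Finally,
$$0<(\theta*\theta)(T)=(\theta_{\alpha-1}*\theta_{1-\alpha})(T)\le Cw_z^{1-\alpha}\|\theta_{\alpha-1}\|_{L^2(0,T)},$$
which gives the second bound. ∎

Suppose that near some $x_0\in\Omega$,
$$|U-U(x_0)|\le C|\varphi|^m\quad\text{for some }\varphi\in C^1\text{ with }\varphi(x_0)=0,\ \nabla\varphi(x_0)\ne0.\tag{2.6}$$
Take $z=U(x_0)$ and $B=B(x_0,r)$, where $r=c_0\Lambda_m^{-\alpha/2}$. Since $w_z\le C\Lambda_m$ on $2B$, this pair is admissible for small $c_0$. Using $\varphi$ as a coordinate and applying (2.3), we get
$$\mathcal N(\omega)^2\ge\frac{r^4}{|B|}\int_Bw_z^{2\alpha-2}\ge c\Lambda_m^{-2\alpha}\int_0^1(1+\Lambda_my^m)^{2\alpha-2}dy\ge c\,\kappa_m(\Lambda_m)^2.\tag{2.7}$$

**THEOREM 2.5.** *Let $U$ be of type $m$ on $\bar\Omega$. Then*
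$$\|S_\omega\|\le C\kappa_m(\Lambda_m)\qquad\forall\omega\in\mathbb R.$$
*Hence $\mathcal S$ is bounded from $\mathcal H$ to $L^2(\Omega\times(0,T);H^s(\mathbb R))$ for $s\le s_m$, the endpoint being excluded when $\alpha=1-\frac1{2m}$.*

*If (2.6) also holds, then $\|S_\omega\|\asymp\kappa_m(\Lambda_m)$ and this range of $s$ is exact. Condition (2.6) always holds for $m=1$. For $d=1$, it holds whenever $U-U(x_0)$ vanishes to order $m$ at some $x_0\in\Omega$.*

*Proof.* The upper bound follows from (2.2) and Lemmas 2.1 and 2.2. The lower bound follows from Lemma 2.4 and (2.7). The mapping property is equivalent to $\sup_\omega(1+|\omega|)^s\|S_\omega\|<\infty$. For the last two statements take $\varphi=U-U(x_0)$ and $\varphi=x-x_0$, respectively. ∎

Critical points of higher codimension can give more smoothing than (1.4). The next theorem covers them.

**THEOREM 2.6.** *Let $d\le3$. Let $U$ be $C^{m+1}$ near $\bar\Omega$ and of type $m$ on $\bar\Omega$, with $\nabla U\ne0$ on $\partial\Omega$. Then $\|S_\omega\|\asymp\mathcal N(\omega)$ for all $\omega\in\mathbb R$.*

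*Proof.* There are noncritical points in $\Omega$, so (2.7) gives $\mathcal N(\omega)\ge c\kappa_1(\Lambda_1)$. This settles bounded $\omega$. By Lemma 2.4, (2.2) and transposition, it remains to prove $\|\beta^{\alpha-1}R_\beta\|\le C\mathcal N(\omega)$ for large $|\omega|$. Write $\xi=1-i\omega z$, so that $|\beta|\asymp w_z$.

*Step 1: a local length scale.* Define
$$\ell(x)^{-1}=\max_{0\le k\le m}|\nabla^k\beta(x)|^{\alpha/(2+k\alpha)}.$$
The type condition gives $\ell\le C\Lambda_m^{-\alpha/2}$, that is, $|\omega|\ell^{m+2/\alpha}\le C$.

Consider $b_x(y)=\ell(x)^{2/\alpha}\beta(x+\ell(x)y)$. Its derivatives of orders $0,\dots,m$ at $y=0$ have modulus at most 1, with equality for some order. Its derivatives of order $m+1$ are $O(\ell(x))$. By Taylor's formula, the derivatives of orders up to $m$ are bounded by $C_K$ for $|y|\le K$. This is condition (b) of Lemma 2.3.

For $x\in\Omega$ and $r\le1$, the set $\Omega\cap B(x,r)$ is convex and contains a ball of radius $cr$. The Poincaré and Sobolev inequalities therefore hold on it with uniform scaled constants.

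The Taylor polynomial of $b_x$ has degree at most $m$ and norm $\asymp1$, and the remainder is small. By equivalence of norms on polynomials, $|\beta|^\alpha\ge c\ell(x)^{-2}$ on a fixed proportion of $D_x=\Omega\cap B(x,\ell(x))$. Poincaré's inequality now gives
$$\ell(x)^{-2}\int_{D_x}|v|^2\le C\int_{D_x}|\nabla v|^2+|\beta|^\alpha|v|^2 .$$
Applying (b) with $K=1$ in both directions shows that $\ell\asymp\ell(x)$ on $D_x$. Summing over a Besicovitch cover by sets $D_x$ gives condition (a).

*Step 2: a maximal estimate.* Let $v=R_\beta g$. Lemma 2.3 with $a=1$ gives $\|\ell^{-2}v\|\le C\|g\|$. Since $|\beta|^\alpha\le\ell^{-2}$, also $\|\Delta v\|\le C\|g\|$. On a bounded convex domain $\|v\|_{H^2}\le C\|\Delta v\|$ [16, Theorem 3.2.1.2].

*Step 3: summation.* Take a Besicovitch cover of $\Omega$ by balls $B_j=B(x_j,r_j)$ with $r_j=\epsilon\ell(x_j)$, where $\epsilon$ is small and fixed. Since $d\le3$,
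$$\sup_{B_j\cap\Omega}|v|^2\le Cr_j^{4-d}\int_{B_j\cap\Omega}\big(\ell^{-4}|v|^2+|\nabla^2v|^2\big).$$
By Step 2,
$$\|\beta^{\alpha-1}v\|^2\le C\|g\|^2\sup_jI_j,\qquad I_j=r_j^{4-d}\int_{B_j\cap\Omega}w_z^{2\alpha-2}.$$
If $2B_j\subset\Omega$, then $(B_j,z)$ is admissible and $I_j\le C\mathcal N(\omega)^2$. Otherwise $B_j$ is close to $\partial\Omega$. Then $r_j\le C\Lambda_1^{-\alpha/2}$, and some directional derivative of $U$ is at least $c$ on $B_j$. Consequently
$$I_j\le Cr_j^3\int_0^{r_j}(1+|\omega|y)^{2\alpha-2}dy\le C\kappa_1(\Lambda_1)^2\le C\mathcal N(\omega)^2.\qquad∎$$

## 3. The probability density function.

### 3.1. Existence and smoothness.

Let $W$ be Brownian motion with generator $\Delta$, and let $\zeta$ be its exit time from $\Omega$. Let $\sigma$ be an independent subordinator with $\mathbb Ee^{-\lambda\sigma_r}=e^{-r\lambda^\alpha}$. Set
$$E_t=\inf\{r:\sigma_r>t\},\qquad Y_t=W_{E_t},\qquad A_t=\int_0^tU(Y_s)\,ds.$$
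We study the law $\mu_{t,x}(dA)=\mathbb P_x(A_t\in dA,\ E_t<\zeta)$. We first recall its connection with (1.3); compare [7, 9].

Let $\mathcal A_r=\int_0^rU(W)\,d\sigma$. Let $\Pi(t)=t^{-\alpha}/\Gamma(1-\alpha)$ for $t>0$ be the tail of the Lévy measure, and put $\Pi(t)=0$ for $t\le0$. Almost surely $\sigma$ crosses a given level by a jump [4, Chapter III]. The compensation formula, applied conditionally on $W$, thus gives for bounded Borel $\Phi$
$$\mathbb E_x[\Phi(Y_t,A_t);E_t<\zeta]=\mathbb E_x\int_0^\zeta\Pi(t-\sigma_r)\,\Phi\big(W_r,\mathcal A_r+(t-\sigma_r)U(W_r)\big)dr.\tag{3.1}$$

For $|g(x,t)|\le M\Pi(t)$, define
$$\mathcal Rg(x,t)=\mathbb E_x\int_0^\zeta e^{-i\omega\mathcal A_r}g(W_r,t-\sigma_r)\,dr .$$
We have $\mathbb E[e^{-\xi\sigma_r-i\omega\mathcal A_r}\,|\,W]=\exp(-\int_0^r\beta(W)^\alpha)$. The classical Feynman-Kac formula, and (3.1) with $\Phi=1$, therefore give
$$\widehat{\mathcal Rg}=R_\beta\hat g,\qquad|\mathcal Rg|\le M.\tag{3.2}$$
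Here the hat is the Laplace transform in $t$, and $R_\beta\hat g$ is taken continuous in $x$.

For bounded continuous $u_0$, the function $u(x,t)=\mathbb E_x[u_0(Y_t)e^{-i\omega A_t};E_t<\zeta]$ is continuous in $t$. By (3.1) and (3.2), $\hat u=R_\beta\beta^{\alpha-1}u_0$. From now on, $u$ denotes this function for $u_0=1$. It is the Fourier transform of $\mu_{t,x}$.

**LEMMA 3.1.** *Let $U$ be of type $m$ on a closed ball $\bar B\subset\Omega$ centered at $x$. Let $u_0\in C_c^\infty(B)$ satisfy $0\le u_0\le1$ and equal 1 near $x$. Let $u^B$ be the above function for the domain $B$ and the datum $u_0$. Then*
$$|u(x,t)-u^B(x,t)|\le Ce^t\exp\big(-c|\omega|^{\alpha/(2+m\alpha)}\big)\qquad\forall t>0 .$$

*Proof.* Let $u_0=1$ on $B'=B(x,2r)$. On $B'$ the function $v=\hat u-\hat u^B$ satisfies $|v|\le2$ and $(\beta^\alpha-\Delta)v=0$.

Put $L=(|\xi|+|\omega|)^{2/(2+m\alpha)}$. Then $L^\alpha\|w\|^2\le C\mathcal E_\beta(w)$ on $H_0^1(B')$. For $|\xi|\le K(1+|\omega|)$ this follows from Lemmas 2.1 and 2.2 on $B'$. For the remaining $\xi$ it follows from $|\beta|\ge|\xi|/2$, if $K$ is large.

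Apply the identity (2.5) on $B'$ with $\psi(y)=e^{\lambda(2r-|y-x|)}-1$, which vanishes on $\partial B'$. It gives
$$cL^\alpha\|\psi v\|^2\le\|v\nabla\psi\|^2\le2\lambda^2\big(\|\psi v\|^2+\|v\|^2\big).$$
With $\lambda^2=cL^\alpha/4$ we obtain $\|\psi v\|\le C$, so $\|v\|_{L^2(B(x,r))}\le Ce^{-\lambda r}$.

The function $|v|^2$ is subharmonic, since $\Delta|v|^2=2|\nabla v|^2+2\operatorname{Re}\beta^\alpha|v|^2$. Hence $|v(x)|\le C\exp(-cL^{\alpha/2})$. Inverting the Laplace transform on $\operatorname{Re}\xi=1$ proves the lemma. ∎

**THEOREM 3.2.** *Let $U$ be bounded and Borel on $\Omega$, and of type $m$ at a point $x\in\Omega$. For every $t>0$, the law $\mu_{t,x}$ has a density $p_{t,x}$, and $p_{t,x}$ is $C^\infty$ on $\mathbb R\setminus\{tU(x)\}$.*

*Proof.* The function $u^B(x,t)$ is the Fourier transform of a measure supported in $\{|A-tU(x)|\le t\operatorname{osc}_BU\}$. By Lemma 3.1, this measure differs from $\mu_{t,x}$ by a $C^\infty$ function. Shrinking $B$ shows that $\mu_{t,x}$ has a smooth density away from $tU(x)$.

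It remains to exclude an atom. The second argument of $\Phi$ in (3.1) equals
$$tU(W_r)+\int_0^r\big(U(W_s)-U(W_r)\big)d\sigma_s.$$
Given $W$, its characteristic function has modulus
$$\exp\Big(-\cos(\alpha\pi/2)\,|\omega|^\alpha\int_0^r|U(W_s)-U(W_r)|^\alpha ds\Big).$$
The level sets of $U$ in $B$ are null, by the sublevel estimate. For $0<s<r$ the pair $(W_s,W_r)$ has a density, and $W$ starts inside $B$. By Fubini's theorem, the last integral is almost surely positive for each $r>0$. The conditional law therefore has no atoms, and by (3.1) neither has $\mu_{t,x}$. ∎

### 3.2. The singularity of the density.

Write $\partial_s^\alpha$ for the Riemann-Liouville derivative and $I^\alpha$ for the fractional integral. We understand the equation
$$\partial_s^\alpha\varphi+as^2\varphi=g,\qquad s>0,\tag{3.3}$$
as the Volterra equation $\varphi=I^\alpha(g-as^2\varphi)$. For $g=\Pi$ its solution is a Kilbas-Saigo function, whose leading asymptotic term is known [6]. We derive the bounds that we need directly.

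**LEMMA 3.3.** *Let $a\ge c$, and let $g$ be continuous on $(0,\infty)$ with $|g|\le\Pi$. Then the locally bounded solution of (3.3) satisfies $|\varphi|\le C(1+s)^{-2-\alpha}$.*

*If $a$ and $g$ depend smoothly on a parameter $x$ in a compact set, with $|\nabla_x^kg|\le C_k\Pi$ for all $k$, then $|\nabla_x^k\varphi|\le C_k'(1+s)^{-2-\alpha}$.*

*For $a=1$ and $g=\Pi$, the solution $\Theta$ satisfies $\Theta(s)=s^{-2}\Pi(s)+O(s^{-3-\alpha})$ as $s\to\infty$.*

*Proof.* On $(0,s_1)$ put $M=as_1^2$ and rewrite (3.3) as $\varphi=k_M*(g+(M-as^2)\varphi)$. The Mittag-Leffler kernel $k_M(s)=s^{\alpha-1}E_{\alpha,\alpha}(-Ms^\alpha)$ is nonnegative. The Neumann series thus shows that $g\mapsto\varphi$ preserves positivity.

Let $\Psi(s)=(1+s)^{-2-\alpha}$. Then
$$\partial_s^\alpha\Psi=\Pi+\Pi*\Psi',\qquad|\Pi*\Psi'|\le C\min\{s,1\}\Pi,\qquad s^2\Psi\ge c\min\{s,1\}^{2+\alpha}\Pi.$$
Hence $\partial_s^\alpha\Psi+Ms^2\Psi\ge\Pi/2$ for all large $M$. By scaling, $2\Psi(s/K)$ is a supersolution of (3.3) with right side $\Pi$ once $aK^{2+\alpha}$ is large. This proves the first bound.

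Differentiating (3.3) in $x$ produces additional sources of the form $s^2$ times lower derivatives of $\varphi$. These are $O(\Pi)$, so the second bound follows by induction.

For $g=\Pi$ the solution is $\Theta(a^{1/(2+\alpha)}s)$. Differentiation in $a$ therefore gives $|s\Theta'(s)|\le C(1+s)^{-2-\alpha}$. Consequently
$$\partial_s^\alpha\Theta(s)=\int_0^{s/2}\Pi'(s-y)\Theta(y)dy+\Pi(\tfrac s2)\Theta(\tfrac s2)+\int_{s/2}^s\Pi(s-y)\Theta'(y)dy=O(s^{-1-\alpha}).$$
The last claim follows from $s^2\Theta=\Pi-\partial_s^\alpha\Theta$. ∎

**THEOREM 3.4.** *Let $U$ be bounded and Borel on $\Omega$, and $C^\infty$ near $x\in\Omega$, with $\nabla U(x)\neq0$. Fix $t>0$ and put*
$$c_{t,x}=\frac{t^{-2-\alpha}}{\Gamma(1-\alpha)|\nabla U(x)|^2}.$$
*Then, as $|\omega|\to\infty$,*
$$u(x,t)=c_{t,x}\,e^{-i\omega tU(x)}\omega^{-2}+O\big(|\omega|^{-2-\alpha/(2+\alpha)}\big).\tag{3.4}$$
*The density $p_{t,x}$ is Lipschitz on $\mathbb R$ but not $C^1$, and*
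$$p_{t,x}'\big(tU(x)+\big)-p_{t,x}'\big(tU(x)-\big)=-c_{t,x}.$$

*Proof.* Choose $B$ and $u_0$ as in Lemma 3.1, with $U$ smooth and $\nabla U\ne0$ on $\bar B$. By that lemma it suffices to expand $u^B$. By conjugation we may assume $\omega\ge1$.

Put $\Lambda=\omega^{2/(2+\alpha)}$, $h=\Lambda^{-\alpha/2}$ and $s=\Lambda t$, so that $\omega t=s/h$. The function $u^B$ solves
$$(D_t^{\alpha,x}-\Delta)u^B=e^{-i\omega tU}\Pi(t)u_0=e^{-i\omega tU}h^{-2}\Pi(s)u_0.$$
With $\mathcal P=\partial_s^\alpha+s^2|\nabla U|^2$ and $\mathcal D=2\nabla U\cdot\nabla+(\Delta U)$, we have
$$(D_t^{\alpha,x}-\Delta)\big(e^{-i\omega tU}\varphi(\cdot,s)\big)=e^{-i\omega tU}h^{-2}\big(\mathcal P+ihs\mathcal D-h^2\Delta\big)\varphi .$$
Set $\varphi_{-1}=0$ and solve successively
$$\mathcal P\varphi_0=\Pi u_0,\qquad\mathcal P\varphi_j=-is\mathcal D\varphi_{j-1}+\Delta\varphi_{j-2}\quad(j\ge1).$$
By Lemma 3.3 and induction, each $\varphi_j$ is supported in $\operatorname{supp}u_0$, and all its spatial derivatives are $O((1+s)^{-2-\alpha})$.

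The function $\tilde u=e^{-i\omega tU}\sum_{j\le n}h^j\varphi_j(\cdot,\Lambda t)$ thus solves the equation for $u^B$ up to a residual bounded by
$$Ch^{n-1}(1+s)^{-1-\alpha}\le Ch^{n+1}\Pi(t).$$
By (3.2) on $B$, uniqueness of Laplace transforms and continuity in $t$, we get $|\tilde u-u^B|\le Ch^{n+1}$. Choose $n$ so that $h^n\le\omega^{-2}$.

For fixed $t$, the terms with $j\ge1$ are $O(h\Lambda^{-2-\alpha})=O(h\omega^{-2})$. Also
$$\varphi_0(x,\Lambda t)=\Theta\big(|\nabla U(x)|^{2/(2+\alpha)}\Lambda t\big)=c_{t,x}\omega^{-2}\big(1+O(\Lambda^{-1})\big).$$
This proves (3.4).

By (3.4), the Fourier transform of $p_{t,x}(A)-\frac12c_{t,x}e^{-|A-tU(x)|}$ is integrable against $1+|\omega|$. This difference is therefore $C^1$ with bounded derivative, and the remaining claims follow. ∎

## 4. Discretization in time.

In Sections 4 and 5, $U$ is of type 1 on $\bar\Omega$. We write $\Lambda=\Lambda_1$ and $\kappa=\kappa_1$.

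### 4.1. A semidiscrete scheme.

Let $\tau=T/N\le1$, $t_n=n\tau$, and $(1-y)^{1-\alpha}=\sum_j\mathsf b_jy^j$. Given a source $g$, let $V^0=0$ and determine $V^n\in H^2(\Omega)\cap H_0^1(\Omega)$ from
$$\frac{V^n-e^{-i\omega\tau U}V^{n-1}}\tau-\tau^{\alpha-1}\sum_{j=1}^n\mathsf b_{n-j}e^{-i\omega t_{n-j}U}\Delta V^j=\frac1\tau\int_{t_{n-1}}^{t_n}e^{-i\omega(t_n-t)U}g(t)\,dt.\tag{4.1}$$
Define $S_{\omega,\tau}g(t)=e^{i\omega(t_n-t)U}V^n$ on $(t_{n-1},t_n]$. The left side of (4.1) is that of [17, (3.2)]. The only change is that we average and interpolate along characteristics.

Let $\mathcal S_\tau$ be the operator on $\mathcal H$ that acts as $S_{\omega,\tau}$ at frequency $\omega$. In the original variables, the exponential factors are shifts in $A$. Let $P_\tau$ be the orthogonal projection that averages over the characteristic segments in each time cell. Then $\mathcal S_\tau=P_\tau\mathcal S_\tau P_\tau$.

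The discrete control problem is (1.2) with $\mathcal S_\tau$ in place of $\mathcal S$. Both problems are strongly convex and have unique minimizers, denoted by $q$ and $Q$. Since $P_\tau$ preserves the constraints and does not increase the cost, $Q=P_\tau Q$. Thus $Q$ consists of one function of $(x,A)$ per time step.

### 4.2. Solution representations.

Extend $g$ by zero and continue (4.1) for all $n$. For $\xi=1+i\eta$ with $|\eta|\le\pi/\tau$, and for $k\in\mathbb Z$, put
$$\xi_k=\xi+\frac{2\pi ik}\tau,\qquad\beta_k=\xi_k+i\omega U,\qquad\delta=\frac{1-e^{-\tau\beta}}\tau,\qquad p_k=\frac\delta{\beta_k},\qquad f_k=\hat g(\xi_k).$$
The right side of (4.1) is the sample at $t_n$ of a convolution whose multiplier at $\xi_k$ is $p_k$. By Poisson summation, $V=\tau\sum_nV^ne^{-\xi t_n}$ satisfies
$$V=R_\delta\delta^{\alpha-1}\sum_kp_kf_k .$$
At $\xi_k$, the Laplace transforms of the exact and discrete solutions are, respectively,
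$$u_k=R_{\beta_k}\beta_k^{\alpha-1}f_k\qquad\text{and}\qquad e^{\tau\beta}p_kV.\tag{4.2}$$
By Plancherel's theorem, it suffices to estimate these sequences in $\ell^2(\mathbb Z;L^2(\Omega))$, uniformly in $\eta$.

At each $x$, let $*$ denote an index that minimizes $|\beta_k(x)|$. Then $|\operatorname{Im}\beta_*|\le\pi/\tau$, and $|\beta_k|\ge\pi/\tau$ for $k\ne*$. The function $(1-e^{-y})/y$ is analytic and has no zeros on $\{0\le\operatorname{Re}y\le1,\ |\operatorname{Im}y|\le\pi\}$. It follows that $\delta$ is a symbol, that $|\delta|\asymp|\beta_*|$, and that
$$|p_*-1|+|e^{\tau\beta}-1|+\Big(\sum_{k\ne*}|p_k|^2\Big)^{1/2}+\frac{|\delta^\alpha-\beta_*^\alpha|}{|\delta|^\alpha}\le C\tau|\delta|\le C.\tag{4.3}$$

## 5. Stability and error estimates.

### 5.1. Stability.

**LEMMA 5.1.** *The symbol $\delta$ satisfies (2.4) with $m=1$ and $L=\min\{\Lambda,1/\tau\}$. Consequently $\|S_{\omega,\tau}\|\le C\kappa(L)$.*

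*Proof.* We follow the proof of Lemma 2.1, and may again assume $|\omega|\ge1$ and $\lambda\le L$. If $|\delta|\le\lambda$, then $\eta+\omega U$ lies within $C\lambda$ of $(2\pi/\tau)\mathbb Z$. On $I\cap B\cap\Omega$, the derivative of $\omega U$ has modulus $\asymp|\omega|$. The sublevel set there is thus covered by at most $C(1+\tau|\omega|h)$ intervals of length $C\lambda/|\omega|$.

Since $|\omega|h\ge cL$ and $\tau\le1/L$, their total length is at most $Ch\lambda/L$. This gives (2.4). The bound on $S_{\omega,\tau}$ follows from Lemma 2.2, (4.2) and (4.3). ∎

**LEMMA 5.2.** *With $M_k=\Lambda+|\beta_k|$,*
$$\|M_ku_k\|+\|M_k^{1-\alpha/2}\nabla u_k\|\le C\Lambda\kappa(\Lambda)\|f_k\|.\tag{5.1}$$
*If $\Lambda\le1/\tau$, then also*
$$\|R_\delta(g_0+\nabla\cdot g_1)\|\le C\big(\||\delta|^{-\alpha}g_0\|+\||\delta|^{-\alpha/2}g_1\|\big).\tag{5.2}$$

*Proof.* Let $b=\beta_k$, or let $b=\delta$ with $\Lambda\le1/\tau$. Put $\ell=(\Lambda+|b|)^{-\alpha/2}$. Condition (a) of Lemma 2.3 follows from Lemmas 2.1, 2.2 and 5.1. Condition (b) follows from $|\nabla b|\le C|\omega|\le C\Lambda^{1+\alpha/2}$.

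Taking $b=\delta$ and $a=-1$ gives (5.2). For (5.1), take $b=\beta_k$ and $a=2/\alpha-1$, and note that
$$M_k^{1-\alpha/2}|\beta_k|^{\alpha-1}\le\Lambda^{1-\alpha/2}|\beta_k|^{\alpha-1}+|\beta_k|^{\alpha/2}.$$
Lemma 2.2 then gives $\|M_k^{1-\alpha/2}\beta_k^{\alpha-1}f_k\|_*\le C\Lambda\kappa(\Lambda)\|f_k\|$. ∎

### 5.2. Error estimates.

**THEOREM 5.3.** *Let $U$ be of type 1 on $\bar\Omega$, and let $\tau\le1$. Then*
$$\|\mathcal S-\mathcal S_\tau\|=\sup_{\omega\in\mathbb R}\|S_\omega-S_{\omega,\tau}\|\asymp\kappa(1/\tau).$$
*Moreover, $\|(I-P_\tau)\mathcal S\|\ge c\kappa(1/\tau)$. Hence no approximation that is piecewise constant along characteristics on this grid has a better order.*

*Proof. Upper bound.* If $\Lambda\ge1/\tau$, both operators have norm $O(\kappa(1/\tau))$, by Theorem 2.5 and Lemma 5.1. So let $\Lambda\le1/\tau$, and normalize $\sum_k\|f_k\|^2=1$. Define
$$H=\Big(\sum_k|f_k|^2+|M_ku_k|^2+|M_k^{1-\alpha/2}\nabla u_k|^2\Big)^{1/2}.$$
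By (5.1), $\tau\|H\|\le C\tau\Lambda\kappa(\Lambda)\le C\kappa(1/\tau)$.

Fix $\chi\in C_c^\infty(-\pi,\pi)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\chi_k=\chi(\tau\operatorname{Im}\beta_k)$ and $\tilde V=\sum_k\chi_ku_k$. At each point only $\chi_*$ can be nonzero, and $|1-\chi_*|\le\tau|\beta_*|$. For $k\ne*$ we have $|u_k|\le\tau|M_ku_k|$. Together with (4.3), this gives the pointwise bound
$$\Big(\sum_k|u_k-e^{\tau\beta}p_k\tilde V|^2\Big)^{1/2}\le C\tau H.\tag{5.3}$$

Next, $(\delta^\alpha-\Delta)(\tilde V-V)=g_0+\nabla\cdot g_1$, where $g_1=-u_*\nabla\chi_*$ and
$$g_0=\chi_*(\delta^\alpha-\beta_*^\alpha)u_*+(\chi_*\beta_*^\alpha-\delta^\alpha)\frac{f_*}{\beta_*}-\delta^\alpha\sum_{k\ne*}\frac{f_k}{\beta_k}-\nabla\chi_*\cdot\nabla u_* .$$
Here $\nabla\chi_*$ and $\nabla u_*$ mean $\nabla\chi_k$ and $\nabla u_k$ at $k=*$.

By (4.3) and the Cauchy-Schwarz inequality, the first three terms of $g_0$ are at most $C\tau|\delta|^\alpha H$. Where $\nabla\chi_*\neq0$, we have
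$$|\delta|\asymp1/\tau,\qquad M_*\ge1/\tau,\qquad|\nabla\chi_*|\le C\tau|\omega|\le C\tau^{-\alpha/2}.$$
Hence $|\delta|^{-\alpha}|g_0|+|\delta|^{-\alpha/2}|g_1|\le C\tau H$ everywhere, and (5.2) gives $\|\tilde V-V\|\le C\tau\|H\|$. Combining this with (5.3), (4.2) and $\sum_k|p_k|^2\le C$ proves the upper bound.

*Lower bound.* Let $K\le\tau\Lambda\le2K$, with $K$ large and fixed below. Take $g$ from Lemma 2.4 for the pair used in (2.7), with $m=1$. Put $n_B=r^{-2}|B|^{1/2}$. Then
$$\|g\|\le Cn_B,\qquad\|\check S_\omega g\|\ge c\kappa(\Lambda)n_B .$$
On each time cell, $|P_\tau g|$ is the modulus of the mean of $e^{i\nu t}\phi$, where $\nu=\omega(U-z)$. Integration by parts gives $|P_\tau g|\le Cr^{-2}\min\{1,(\tau|\nu|)^{-1}\}$. Since $\nabla U\ne0$ and $|\omega|r\asymp\Lambda$,
$$\|P_\tau g\|^2\le C\,\frac{r^{-4}r^{d-1}}{\tau|\omega|}\le\frac CKn_B^2 .$$
Since $\|\check S_\omega\|\le C\kappa(\Lambda)$, a sufficiently large $K$ gives $\|\check S_\omega(I-P_\tau)g\|\ge c\kappa(\Lambda)n_B$. As $P_\tau$ commutes with $J$, we conclude that
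$$\|S_\omega-S_{\omega,\tau}\|\ge\|(I-P_\tau)S_\omega\|=\|\check S_\omega(I-P_\tau)\|\ge c\kappa(1/\tau)\tag{5.4}$$
for all $\omega$ with $K\le\tau\Lambda\le2K$. ∎

The threshold $\alpha=1/2$ also governs maximal regularity along characteristics, which holds for the Kolmogorov equation [5].

**COROLLARY 5.4.** *Let $U$ be of type 1 on $\bar\Omega$. The solutions of (1.1) satisfy $\|XG\|\le C\|F\|$ for all $F\in\mathcal H$ if and only if $\alpha>1/2$.*

*Proof.* For $\alpha>1/2$ we have $\Lambda\kappa(\Lambda)=1$, so (5.1) gives the estimate. Conversely, Poincaré's inequality on each characteristic segment gives $\|(I-P_\tau)G\|\le\tau\|XG\|$. The estimate and Theorem 5.3 then force $\kappa(1/\tau)\le C\tau$, that is, $\alpha>1/2$. ∎

We finally return to the control problem. Write $G=\mathcal S(f+q)$ and $Z=\mathcal S^*(G-G_d)$ for the optimal state and adjoint state. Let $G_\tau$ and $Z_\tau$ be their discrete counterparts.

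**THEOREM 5.5.** *Let $U$ be of type 1 on $\bar\Omega$, $f,G_d\in\mathcal H$, and $\tau\le1$. Then*
$$\|G-G_\tau\|+\|Z-Z_\tau\|+\|q-Q\|\le C\big(\|f\|+\|G_d\|\big)\begin{cases}\tau,&\alpha>1/2,\\ \tau(1+|\ln\tau|)^{1/2},&\alpha=1/2,\\ \tau^{\alpha+1/2},&\alpha<1/2,\end{cases}$$
*where $C$ also depends on $\gamma$. If $q_-<0<q_+$, the order is sharp: for every small $\tau$ there is $G_d\ne0$ such that, with $f=0$,*
$$\|q-Q\|\ge c\kappa(1/\tau)\|G_d\|.$$

*Proof.* Since the zero control is admissible, $\|q\|\le C(\|f\|+\|G_d\|)$. Adding the variational inequalities $(\gamma q+Z,Q-q)\ge0$ and $(\gamma Q+Z_\tau,q-Q)\ge0$ gives
$$\gamma\|q-Q\|^2\le(Z-Z_\tau,Q-q).$$
Let $\tilde Z=\mathcal S_\tau^*(\mathcal S_\tau(f+q)-G_d)$. Then $(\tilde Z-Z_\tau,Q-q)=-\|\mathcal S_\tau(q-Q)\|^2\le0$. Therefore
$$\gamma\|q-Q\|\le\|Z-\tilde Z\|\le C\|\mathcal S-\mathcal S_\tau\|\big(\|f\|+\|G_d\|\big).$$
Theorem 5.3 and the triangle inequality give all three upper bounds.

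For sharpness, take $f=0$ and first drop the constraints. Then $q=(\gamma+\mathcal S^*\mathcal S)^{-1}\mathcal S^*G_d$, and the same formula with $\mathcal S_\tau$ gives $Q$. Let $G_d$ have frequencies in the band $K\le\tau\Lambda\le2K$. Both solution operators have norm $O(\kappa(1/\tau))$ on this band, so
$$q-Q=\gamma^{-1}(\mathcal S^*-\mathcal S_\tau^*)G_d+O\big(\kappa(1/\tau)^3\|G_d\|\big).$$
By (5.4), some such $G_d$ gives the lower bound. It can be chosen real, because the operators are real and the band is symmetric.

Now restore the constraints and replace $G_d$ by $\epsilon G_d$. The rescaled controls $q/\epsilon$ and $Q/\epsilon$ are the minimizers for the bounds $q_\pm/\epsilon$. As $\epsilon\to0$, these admissible sets increase to a dense subset of $\mathcal H$. By strong convexity the minimizers converge to the unconstrained ones, so the lower bound persists for small $\epsilon$. ∎

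## 6. Examples.

We apply the theorems to linear and quadratic observables, which model the accumulated phase in nuclear magnetic resonance [9].

**EXAMPLE 1.** The test problems in [17] use $U=x$ on $(0,1)$ and $U=x+y$ on $(0,1)^2$. Both are of type 1, so the following orders are exact.

| | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| derivatives gained in $A$ | $\frac{1+2\alpha}{2+\alpha}$ | any $s<\frac45$ | $\frac2{2+\alpha}$ |
| error, uniformly in $\omega$ | $\tau^{\alpha+1/2}$ | $\tau\lvert\ln\tau\rvert^{1/2}$ | $\tau$ |

For $U=x$, the derivative of the density jumps by $-t^{-2-\alpha}/\Gamma(1-\alpha)$ at $A=tx$, for every interior starting point $x$.

**EXAMPLE 2.** Let $U=|x|^2$ and $0\in\Omega$. For $d=1$, Theorem 2.5 gives the exact gain $\min\{1,\alpha+\frac14\}/(1+\alpha)$, with the endpoint excluded at $\alpha=3/4$.

For $d=2,3$ we use Theorem 2.6. The oscillation of $U$ on a ball of radius $r$ is at least $r^2$, so admissibility forces $r\le C\Lambda_2^{-\alpha/2}$. The coarea formula gives $|B\cap\{|U-z|\le\epsilon\}|\le C|B|\epsilon/r^2$. Hence
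$$\frac{r^4}{|B|}\int_Bw_z^{2\alpha-2}\le Cr^2\int_0^{r^2}(1+|\omega|y)^{2\alpha-2}dy\le C\kappa_1(\Lambda_2)^2 .$$
The ball centered at $0$ with $r=c_0\Lambda_2^{-\alpha/2}$ and $z=r^2/4$ attains this order. Thus $\|S_\omega\|\asymp\kappa_1(\Lambda_2)$. The exact gain is $\min\{1,\alpha+\frac12\}/(1+\alpha)$, with the endpoint excluded at $\alpha=1/2$.

## 7. Conclusion.

The failure of the substantial derivative to commute with the Laplacian regularizes the backward fractional Feynman-Kac equation in the functional variable. For observables without critical points, the gain changes form at $\alpha=1/2$. The same threshold decides whether maximal regularity holds along characteristics, and whether the scheme (4.1) remains first order uniformly in the frequency. The regularization of the probability density is incomplete: at a smooth noncritical starting point, exactly one corner survives.

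We have not determined the singularity of the density at critical starting points, or an analogue of Theorem 2.6 for $d\ge4$. The error analysis is semidiscrete and assumes that $U$ has no critical points.
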